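# A Short Proof of the Ekeland Variational Principle for Approximate Proper Solutions of Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the Ekeland variational principle of Hai, Huerga, Khanh and Novo for approximate Henig proper solutions of an unconstrained vector equilibrium problem. The setting is theirs: a complete metric space, a finite dimensional final space with a pointed polyhedral cone, and a bifunction that vanishes on the diagonal and satisfies a weak lower semicontinuity condition. No scalar variational principle or scalarization theorem is used. We also show that the cone-constrained version of the principle fails when the semicontinuity condition is imposed on the objective and the constraint separately, and we prove it when the condition is imposed on the pair.

**Keywords** Ekeland variational principle · vector equilibrium problems · approximate proper solutions · polyhedral cones

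**Mathematics Subject Classification (2020)** 90C33 · 90C29 · 49J53

## 1 Introduction

The Ekeland variational principle (briefly, EVP) [8] provides, near an approximate minimizer of a function, an exact minimizer of a small perturbation of it. Its formulation for bifunctions goes back to Oettli and Théra [16]. Hai, Huerga, Khanh and Novo [13] obtained a variant for approximate Henig proper solutions of vector equilibrium problems, with conclusions written in terms of the matrix of a polyhedral ordering cone. This paper is devoted to their main result, [13, Theorem 3]. Statements and numbering of [13] refer to the authors' manuscript.

The proof in [13] rests on four earlier results: Kaliszewski's lemma on dilating cones [15, Lemma 3.7], the properties of the Gerstewitz functional [11, Theorem 2.3.1], a formula for that functional [12, Lemma 2.3], and the scalar EVP of Bao, Cobzaş and Soubeyran [1, Theorem 6]. The last one carries the whole existence argument. Later vector principles [2,3] also pass through scalar ones, together with versions of the Dancs–Hegedűs–Medvegyev theorem [7]. The scalar principles, in turn, are usually proved by a recursion that makes a nearly optimal choice at each step; see, for instance, [6,9,14].

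The proof below uses none of these four results and no such recursion. One minimum over a compact part of the unit sphere gives the required bounds on a scalar function $h$. We then take a maximal set on which $k\,d(v,v')\le |h(v)-h(v')|$, for a suitable $k>0$. A minimizing sequence in that set is automatically Cauchy, and its limit is the required point. The argument gives slightly more than [13, Theorem 3]: every sufficiently small dilation parameter works, and the last inequality is strict at every point other than the one constructed.

The ingredients have clear precedents. The maximal set is a maximal chain for the order of Bishop and Phelps [4], and Zorn's lemma was applied to this order by Ekeland [8]; see also Brøndsted [5]. The compactness estimate is the fact behind Kaliszewski's lemma. The function $h$, and the use of semicontinuity along the tails of a sequence, come from [13]. Our contribution is their arrangement into one direct argument, and the correction of the constrained result.

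Section 2 fixes the notation, and Section 3 contains the proof. In Section 4 we give counterexamples to the constrained principle [13, Theorem 4] and prove a corrected version. Section 5 treats multiobjective optimization, and Section 6 concludes.

## 2 Preliminaries

Throughout, $(X,d)$ is a complete metric space and $F:X\times X\to\mathbb R^n$. We call $F$ *diagonal null* on $M\subset X$ if $F(x,x)=0$ for all $x\in M$. For a convex cone $H$, we write $y\le_H y'$ when $y'-y\in H$. The ordering cone is

$$D=\{y\in\mathbb R^n: a_i\cdot y\ge0,\ i=1,\dots,p\}\ne\{0\},$$

where $a_1,\dots,a_p$ are the rows of a matrix of rank $n$. A vector $y_0\in D\setminus\{0\}$ is fixed.

Let $\xi:=a_1+\dots+a_p$. For $\rho>0$, put $\alpha_i:=a_i+\rho\xi$. Kaliszewski's dilating cone [15] is

$$D_\rho:=\{y\in\mathbb R^n:\alpha_i\cdot y\ge0,\ i=1,\dots,p\}.$$

If $y\in D\setminus\{0\}$, the rank condition gives $\xi\cdot y>0$, so $\alpha_i\cdot y>0$ for all $i$. Hence $D\setminus\{0\}\subset\operatorname{int}D_\rho$, and we may define

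$$\varphi_\rho(y):=\max_{1\le i\le p}\frac{\alpha_i\cdot y}{\alpha_i\cdot y_0}.$$

As a maximum of linear forms that are nonnegative on $D_\rho$, this function is subadditive, positively homogeneous and nondecreasing for $\le_{D_\rho}$. For $t\in\mathbb R$, the definition also gives $\varphi_\rho(y-ty_0)=\varphi_\rho(y)-t$ and

$$\varphi_\rho(y)\le t\iff y\le_{D_\rho}ty_0. \tag{1}$$

By (1), $\varphi_\rho$ is the Gerstewitz functional [10] denoted by $\varphi_{D_\rho,y_0}$ in [13]. The remaining notions are also those of [13].

The class $\mathscr A$ consists of the nonempty sets $C\subset\mathbb R^n\setminus\{0\}$ such that $\operatorname{cl}\operatorname{cone}C\cap(-D)=\{0\}$ and, for some $\sigma,r>0$,

$$c-ry_0\notin-\operatorname{int}D_\sigma\quad\text{for all }c\in C. \tag{2}$$

**Definition 1** ([17]) Let $M\subset X$, $C\in\mathscr A$ and $\varepsilon>0$. A point $x_0\in M$ is a *Henig $(C,\varepsilon)$-proper efficient solution*, written $x_0\in\mathrm{He}(F,M,C,\varepsilon)$, if some convex cone $D'$ satisfies $D\setminus\{0\}\subset\operatorname{int}D'$, $C\cap(-\operatorname{int}D')=\emptyset$ and

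$$F(x_0,x)+\varepsilon c\notin-\operatorname{int}D'\quad\text{for all }x\in M,\ c\in C. \tag{3}$$

**Definition 2** ([13]) Let $H\subset\mathbb R^s$ be a closed convex cone and $b\in\mathbb R^s\setminus\{0\}$. A map $f:X\to\mathbb R^s$ is *$(b,H)$-quasi lower semicontinuous from above* (briefly, $(b,H)$-qlsca) if $f(x)\le_H tb$ whenever $t\in\mathbb R$, $v_m\to x$ and

$$f(v_m)\le_H tb,\qquad f(v_m)\not\le_H f(v_{m+1})\qquad\text{for all }m.$$

Finally, we consider the following restricted triangle inequality.

$(\mathscr A_H)$ One has $F(x,y)\le_H F(x,z)+F(z,y)$ whenever $F(x,z),F(z,y)\in-H$ and $(F(x,z),F(y,z))\neq(0,0)$.

It will be applied only when $F(x,z)\ne0$.

## 3 The EVP for unconstrained problems

The next statement contains [13, Theorem 3]; see Remark 1.

**Theorem 1** *Let $C\in\mathscr A$, $\varepsilon>0$ and $x_0\in\mathrm{He}(F,X,C,\varepsilon)$, with $F$ diagonal null on $X$. There is $\rho_0>0$ with the following property. If $0<\rho\le\rho_0$ and $F(x_0,\cdot)$ is $(y_0,D_\rho)$-qlsca, then for each $\lambda>0$ the number*

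$$k_\lambda:=\frac{\varepsilon}{\lambda}\inf_{c\in C}\varphi_\rho(c)$$

*is positive, and some $x_\lambda\in X$ satisfies*

(i) $d(x_\lambda,x_0)\le\lambda$;

(ii) $\varphi_\rho(F(x_0,x_\lambda))\le-k_\lambda d(x_\lambda,x_0)$;

(iii) $\varphi_\rho(F(x_0,x_\lambda))<\varphi_\rho(F(x_0,x))+k_\lambda d(x,x_\lambda)$ *for all $x\ne x_\lambda$.*

*Under the further hypothesis $(\mathscr A_{D_\rho})$, the same point satisfies*

(iv) $0<\varphi_\rho(F(x_\lambda,x))+k_\lambda d(x,x_\lambda)$ *for all $x\ne x_\lambda$.*

*Proof* **Step 1: choice of $\rho_0$.** Take $\sigma,r,D'$ from (2) and (3). The set $U:=\operatorname{int}D_\sigma\cap\operatorname{int}D'$ is open, is invariant under positive scalings, and contains $D\setminus\{0\}$. The unit vectors outside $-U$ therefore form a compact set that misses $-D$. It is nonempty, since it contains $y_0/\|y_0\|$. On this set, $\max_i a_i\cdot y$ has a minimum $\mu>0$.

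Put $\rho_0:=\mu/\|\xi\|$ and let $0<\rho\le\rho_0$. For $y\notin-U$ we get

$$\max_i\alpha_i\cdot y\ge(\mu-\rho\|\xi\|)\|y\|\ge0,$$

so $\varphi_\rho(y)\ge0$. Applied to the vectors in (2) and (3), this gives

$$\varphi_\rho(c)\ge r,\qquad \varphi_\rho(F(x_0,x))+\varepsilon\varphi_\rho(c)\ge0\qquad(c\in C,\ x\in X).$$

Fix $\lambda>0$ and write $k:=k_\lambda$, $f:=F(x_0,\cdot)$ and $h:=\varphi_\rho\circ f$. Then

$$k>0,\qquad h(x_0)=0,\qquad h\ge-k\lambda\ \text{ on }X. \tag{4}$$

**Step 2: proof of (i)–(iii).** Call a set $L\subset X$ *steep* if

$$k\,d(v,v')\le|h(v)-h(v')|\quad\text{for all }v,v'\in L.$$

The set $\{x_0\}$ is steep, and so is the union of any nested family of steep sets. By Zorn's lemma there is a maximal steep set $L\ni x_0$. Let $\ell:=\inf_Lh\ge-k\lambda$. We claim that some $x_\lambda\in X$ satisfies

$$h(x_\lambda)\le\ell\qquad\text{and}\qquad k\,d(x_\lambda,v)\le h(v)-\ell\quad\text{for all }v\in L. \tag{5}$$

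If the infimum is attained, take a minimizer. Otherwise, take $v_m\in L$ with $h(v_m)$ strictly decreasing to $\ell$. By steepness, $(v_m)$ is Cauchy and its limit $x_\lambda$ satisfies the second inequality in (5). Since $\varphi_\rho$ is nondecreasing, $f(v_m)\not\le_{D_\rho}f(v_{m+1})$ for all $m$. Given $t>\ell$, (1) yields $f(v_m)\le_{D_\rho}ty_0$ for all large $m$. The qlsca property, applied to this tail, gives $h(x_\lambda)\le t$. Letting $t\downarrow\ell$ proves the claim.

Taking $v=x_0$ in (5) gives $k\,d(x_\lambda,x_0)\le-\ell$. As $-\ell\le k\lambda$ and $-\ell\le-h(x_\lambda)$, we obtain (i) and (ii).

For (iii), suppose that $h(x)+k\,d(x,x_\lambda)\le h(x_\lambda)$. Then $k\,d(x,x_\lambda)\le\ell-h(x)$. Adding the second inequality in (5), we get

$$k\,d(x,v)\le h(v)-h(x)\quad\text{for all }v\in L.$$

Thus $L\cup\{x\}$ is steep, and $x\in L$ by maximality. Hence $k\,d(x,x_\lambda)\le\ell-h(x)\le0$, so $x=x_\lambda$.

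**Step 3: proof of (iv).** Suppose that $\varphi_\rho(F(x_\lambda,x))\le-k\,d(x,x_\lambda)$ for some $x\ne x_\lambda$. Then

$$F(x_0,x)\le_{D_\rho}F(x_0,x_\lambda)+F(x_\lambda,x). \tag{6}$$

Indeed, (6) is an equality if $x_\lambda=x_0$. Otherwise, by (ii) and our supposition, $\varphi_\rho$ is negative at both summands. They then lie in $-D_\rho\setminus\{0\}$, and $(\mathscr A_{D_\rho})$ applies. Applying $\varphi_\rho$ to (6) gives $h(x)\le h(x_\lambda)-k\,d(x,x_\lambda)$, contrary to (iii). ∎

*Remark 1* In [13, Theorem 3], the qlsca property is assumed for all $\rho>0$, and (i)–(iii) are obtained for some $\bar\rho>0$. Inequality (iv) is stated there with $\le$ for all $x$, and with $<$ when $F(x_\lambda,x)+k_\lambda d(x_\lambda,x)y_0\ne0$. At $x=x_\lambda$, both this vector and the right-hand side of (iv) vanish. Thus Theorem 1 with $\bar\rho=\rho_0$ gives that theorem in full, with the same formula for $k_\lambda$.

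*Remark 2* (a) Besides completeness, Step 2 uses only (1), (4), the monotonicity of $\varphi_\rho$ and the qlsca property of $f$.

(b) Zorn's lemma enters only to provide a set that is maximal for inclusion. The recursive proofs of the scalar EVP need only dependent choice, and are more economical in that respect.

## 4 The EVP for cone-constrained problems

Let $K=\{z\in\mathbb R^l:\beta_j\cdot z\ge0,\ j=1,\dots,q\}$, with all $\beta_j\ne0$, and let $z_0\in\operatorname{int}K$. Given $g:X\to\mathbb R^l$, the feasible set is $S:=\{x\in X:g(x)\in-K\}$. Define

$$\Phi_\rho(y,z):=\max\Big\{\varphi_\rho(y),\ \max_{1\le j\le q}\frac{\beta_j\cdot z}{\beta_j\cdot z_0}\Big\}.$$

This is again a maximum of linear forms. It has the properties listed for $\varphi_\rho$ in Section 2, with $D_\rho\times K$ and $(y_0,z_0)$ in place of $D_\rho$ and $y_0$.

In [13, Theorem 4], conclusions (i)–(iii) of Theorem 2 below are asserted for some $\rho>0$ under separate semicontinuity assumptions: $F(x_0,\cdot)$ is $(y_0,D_\rho)$-qlsca for all $\rho>0$, and $g$ is $(z_0,K)$-qlsca. However, the maximum of two real qlsca functions need not be qlsca. The assertion can fail even when one of the two maps is continuous.

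*Example 1* Let $X=[0,1]$ with the usual metric, $D=K=\mathbb R_+$, $a_1=\beta_1=1$, $C=\{1\}$ and $x_0=y_0=z_0=\varepsilon=1$. Then $C\in\mathscr A$, and for every $\rho>0$ we have $D_\rho=\mathbb R_+$, $\Phi_\rho(y,z)=\max\{y,z\}$ and $k_\lambda=1/\lambda$. Let $F(x,y)=\psi(y)-\psi(x)$, and consider either of the following choices:

(a) $\psi(x)=x-1$, $g(0)=1$, and $g=-1$ on $(0,1]$;

(b) $g(x)=x-1$, $\psi(0)=1$, $\psi(1)=0$, and $\psi=-1$ on $(0,1)$.

In each case, one of the maps $F(x_0,\cdot)=\psi$ and $g$ is continuous. The other takes finitely many values, so it is not strictly decreasing along any sequence. Hence both are $(1,\mathbb R_+)$-qlsca. Also, $F$ is diagonal null and $x_0\in S$. Since $\psi\ge-1$, the cone $D'=\mathbb R_+$ shows that $x_0\in\mathrm{He}(F,S,C,\varepsilon)$.

In both cases $h:=\max\{\psi,g\}$ satisfies $h(0)=1$ and $h(x)=x-1$ for $x>0$. Take $\lambda=2$. Conclusion (ii) excludes $x_\lambda=0$. If $x_\lambda>0$, the point $x=x_\lambda/2$ gives

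$$h(x)+\tfrac12d(x,x_\lambda)=\tfrac34x_\lambda-1<h(x_\lambda),$$

contrary to (iii). So [13, Theorem 4] does not hold as stated, and neither does its special case [13, Corollary 2].

It is enough to impose the semicontinuity condition on the pair.

**Theorem 2** *Let $C\in\mathscr A$, $\varepsilon>0$ and $x_0\in\mathrm{He}(F,S,C,\varepsilon)$, with $F$ diagonal null on $S$. There is $\rho_0>0$ with the following property. If $0<\rho\le\rho_0$ and $f:=(F(x_0,\cdot),g)$ is $((y_0,z_0),D_\rho\times K)$-qlsca, then for each $\lambda>0$, with $k_\lambda$ as in Theorem 1, some $x_\lambda\in S$ satisfies*

(i) $d(x_\lambda,x_0)\le\lambda$;

(ii) $\Phi_\rho(f(x_\lambda))\le-k_\lambda d(x_\lambda,x_0)$;

(iii) $\Phi_\rho(f(x_\lambda))<\Phi_\rho(f(x))+k_\lambda d(x,x_\lambda)$ *for all $x\in X\setminus\{x_\lambda\}$.*

*Under the further hypothesis $(\mathscr A_{D_\rho})$, the same point satisfies*

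(iv) $0<\Phi_\rho\big(F(x_\lambda,x),g(x)-g(x_\lambda)\big)+k_\lambda d(x,x_\lambda)$ *for all $x\in X\setminus\{x_\lambda\}$.*

*Proof* Put $h:=\Phi_\rho\circ f$. Step 1, with $x$ ranging over $S$, provides $\rho_0$ and shows that $k_\lambda>0$ and $h\ge-k_\lambda\lambda$ on $S$. Outside $S$, some $\beta_j\cdot g(x)$ is positive, so $h(x)>0$. Moreover, $h(x_0)=\Phi_\rho(0,g(x_0))=0$. Thus (4) holds, and Step 2 with $\Phi_\rho$ in place of $\varphi_\rho$ yields (i)–(iii). By (ii), $h(x_\lambda)\le0$, so $x_\lambda\in S$.

Suppose that (iv) fails at some $x\ne x_\lambda$. Since $\varphi_\rho(y)\le\Phi_\rho(y,z)$, the argument of Step 3 gives (6). Therefore

$$f(x)\le_{D_\rho\times K}f(x_\lambda)+\big(F(x_\lambda,x),\,g(x)-g(x_\lambda)\big).$$

Applying $\Phi_\rho$, we get $h(x)\le h(x_\lambda)-k_\lambda d(x,x_\lambda)$, contrary to (iii). ∎

*Remark 3* The pair $f$ is qlsca whenever the sets $\{x:F(x_0,x)\le_{D_\rho}ty_0\}$ and $\{x:g(x)\le_Ktz_0\}$ are closed for all $t\in\mathbb R$, because their intersection is then closed. In particular, this holds if both maps are continuous.

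## 5 Application to multiobjective optimization

The problem of minimizing $\psi:X\to\mathbb R^n$ with respect to $D$ corresponds to $F_\psi(x,y):=\psi(y)-\psi(x)$. The next result contains [13, Corollary 1].

**Corollary 1** *Let $C\in\mathscr A$, $\varepsilon>0$ and $x_0\in\mathrm{He}(F_\psi,X,C,\varepsilon)$, and let $\psi-\psi(x_0)$ be $(y_0,D_\rho)$-qlsca for all $\rho>0$. For every sufficiently small $\rho>0$ and every $\lambda>0$, some $x_\lambda\in X$ satisfies (i)–(iv) of Theorem 1 with $F=F_\psi$. In particular,*

$$\psi(x)+k_\lambda d(x,x_\lambda)y_0\not\le_{D_\rho}\psi(x_\lambda)\quad\text{for all }x\ne x_\lambda.$$

*Proof* The bifunction $F_\psi$ is diagonal null and satisfies the triangle inequality with equality, so Theorem 1 applies. By (1), the displayed relation is a restatement of (iv). ∎

*Remark 4* For $n=1$, $D=\mathbb R_+$, $y_0=1$ and $C=\{1\}$, the condition on $x_0$ reads $\psi(x_0)\le\inf_X\psi+\varepsilon$, and $k_\lambda=\varepsilon/\lambda$. Corollary 1 is then the real-valued case of the scalar EVP quoted in [13, Lemma 3]. Any proof of Theorem 1 must therefore establish or invoke that principle. Here it is established in Step 2.

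## 6 Conclusions

The unconstrained principle of [13] follows, under its original hypotheses, from one compactness estimate and one minimizing sequence in a maximal steep set. The same argument proves the cone-constrained principle when the objective and the constraint are jointly quasi lower semicontinuous from above. Example 1 shows that assuming this property for each map separately is not sufficient.
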